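\documentclass[a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Leaf-Centric Tree Sources via a Telescoping Sum]{Average Case Bounds for Leaf-Centric Binary Tree Sources via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seelbach Benkner, Lohrey and Wagner proved three upper bounds and two lower bounds on the expected number of distinct fringe subtrees in a random binary tree from a leaf-centric source. Each bound assumes that the splitting probabilities are suitably bounded, balanced or unbalanced. We give a short proof of all five, based on one telescoping sum that is valid in every binary tree and on one union bound. The upper bounds keep their original constants, the constants in both lower bounds are doubled, and three hypotheses of the lower bound for unbalanced sources are no longer needed.
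\end{abstract}

\maketitle

\section{Introduction}

Every node of a rooted tree determines a \emph{fringe subtree}, formed by the node together with everything below it. Storing each shape of fringe subtree only once yields the minimal DAG of the tree, so the number of distinct fringe subtrees measures how well the tree can be compressed by sharing. For binary trees with $n$ leaves, its average is $\Theta(n/\sqrt{\log n})$ under the uniform distribution \cite{FSS90} and $\Theta(n/\log n)$ for random binary search trees \cite{Dev98,FGM97}.

Both models are \emph{leaf-centric binary tree sources} \cite{KYS09,ZYK14}. Such a source builds a tree from the root downwards: a node that is to have $m$ leaves passes $i$ of them to its left child and $m-i$ to its right child with a prescribed probability $\sigma(i,m-i)$. Let $S_m$ be the smaller of the two parts, and let $F_{n,\sigma}$ be the number of distinct fringe subtrees in the resulting tree with $n$ leaves. Seelbach Benkner, Lohrey and Wagner \cite{SLW} studied four classes of sources. In the following list, $\psi,\phi,\vartheta,\xi$ are decreasing functions with values in $(0,1]$, the numbers $\gamma\in(0,\frac12)$ and $c$ are constants, and each condition is imposed for all large $m$.
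\begin{itemize}
\item[(i)] \emph{$\psi$-upper-bounded:} $\sigma(i,m-i)\le\psi(m)$ for all $i$.
\item[(ii)] \emph{$\phi$-weakly-balanced:} $\Prob(S_m\ge\gamma m)\ge\phi(m)$.
\item[(iii)] \emph{$\vartheta$-strongly-balanced:} $\Prob(S_m\ge r)\ge\vartheta(r)$ for all integers $c\le r\le\lceil\gamma m\rceil$.
\item[(iv)] \emph{$\xi$-unbalanced:} $\Prob(S_m\ge r)\le\xi(r)$ for all integers $c\le r\le\lceil\gamma m\rceil$.
\end{itemize}
Their main result consists of five bounds \cite[Theorems 3.3, 4.1, 3.9, 3.14 and 4.10]{SLW}. We prove all five in their precise form, with leading constants and error terms. In terms of orders of growth, $\E(F_{n,\sigma})$ lies in
\begin{itemize}
\item[(a)] $\cO(n\psi(\log_4 n))$ under (i), and also under a weaker form of (i) (Theorem~\ref{thm:a});
\item[(b)] $\Omega(n/\log n)$ if (i) holds with a constant function $\psi=\rho<1$ (Theorem~\ref{thm:b});
\item[(c)] $\cO\big(\frac{n}{\phi(n)\log n}\big)$ under (ii) (Theorem~\ref{thm:c});
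\item[(d)] $\cO\big(\frac{n}{\vartheta(\log n)\log n}\big)$ under (iii) (Theorem~\ref{thm:d});
\item[(e)] $\Omega\big(\frac{n}{\xi(\log n)\log n}\big)$ under (iv), the hypothesis of (b), and the condition \eqref{eq:regular} on the partial sums of $\xi$ (Theorem~\ref{thm:e}).
\end{itemize}
In (b) and (e) our leading constants are twice those of \cite{SLW}, and (e) is proved without three further hypotheses made there.

In \cite{SLW}, each of (a), (c), (d) and (e) needs its own induction on a recurrence for the expected number of large fringe subtrees. For (e), the induction step involves an optimization over the splitting probabilities and summation by parts, and it is followed by inclusion--exclusion between two cut-points. Result (b) has a separate proof, from Shannon's coding theorem and an entropy formula of \cite{KYS09}.

We use neither recurrences nor entropy. Fix a threshold $a$, and charge each large node the size of its smaller child, truncated at $a$. With a correction for nodes of size below $2a$, the charges add up to exactly $n-a$ in \emph{every} tree (Lemma~\ref{lem:identity}). So the expected number of large nodes is about $n$ divided by the mean charge, which (i)--(iv) control directly. Small subtrees have few possible shapes, and under the hypothesis of (b) a union bound shows that most large subtrees occur only once. Each theorem then follows from a choice of $a$. The only outside result we need is the growth rate of the Catalan numbers.

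\medskip

\paragraph{\bf Related work}
Versions of (a)--(c) first appeared in \cite{SL18}. The separation of small from large subtrees at a logarithmic cut-point goes back to \cite{Dev98,FGM97}. Controlling repetitions through the independence of subtrees of equal size and the probability of the likeliest shape is the method of \cite{RW15,SW22,SLW}. Our change is to bound the loss as a \emph{fraction} of the subtrees of each size, which removes the second cut-point. The truncated mean of $S_m$ already occurs inside the inductions for the upper bounds in \cite{SLW}; Lemma~\ref{lem:identity} is an exact identity underlying those inductions, and it serves for the lower bounds as well. For integer $a$ it counts windows of consecutive leaves by the lowest node that covers them, an idea familiar from the ``$mk$ lemma'' of grammar-based compression \cite{Cha05}.

For the critical $\beta$-splitting model, which was left open in \cite{SLW}, Brandenberger, Chin and Mossel \cite{BCM26} recently showed that there are $\Theta(n\log\log n/\log n)$ distinct fringe subtrees with high probability. As an illustration, Example~\ref{ex:beta} obtains this order for the expectation from our lemmas.

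\section{Preliminaries}

We write $\log$ for $\log_2$. Decreasing functions need not be strictly decreasing. In the proofs of asymptotic statements, $n$ is assumed to be large.

\subsection{Binary trees}

A \emph{binary tree} is a rooted ordered tree whose inner nodes all have two children. Its \emph{size} is its number of leaves, and $\cT_n$ is the set of binary trees of size $n$. Since $|\cT_n|$ is the Catalan number $\frac1n\binom{2n-2}{n-1}=\Theta(4^n/n^{3/2})$, see \cite{FS09}, there are $\cO(4^k/k^{3/2})$ binary trees of size at most $k$.

The \emph{size} $|v|$ of a node $v$ is the size of the fringe subtree rooted at $v$. An inner node $v$ has children $v_\ell$ and $v_r$, and we put $s(v)=\min\{|v_\ell|,|v_r|\}$.

\begin{lemma}\label{lem:identity}
For every tree $t\in\cT_n$ and every real number $a$ with $1\le a\le n$,
\begin{equation}\label{eq:identity}
\sum_{v:\,|v|>a}\min\{s(v),\,a,\,|v|-a\}=n-a.
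\end{equation}
\end{lemma}

\begin{proof}
Give each node the weight $g(v)=\min\{|v|,a\}$, and sum $g(v_\ell)+g(v_r)-g(v)$ over all inner nodes $v$. The sum telescopes to the total weight of the leaves minus the weight of the root, which is $n-a$. If $|v|\le a$, the term of $v$ is zero. If $|v|>a$ and the children have sizes $i$ and $j$, it is
\[
\min\{i,a\}+\min\{j,a\}-a=\min\{i,\,j,\,a,\,i+j-a\}.\qedhere
\]
\end{proof}

For integer $a$, both sides of \eqref{eq:identity} count the pairs of leaves that are $a$ positions apart. The left side sorts them by their lowest common ancestor.

\subsection{Leaf-centric binary tree sources}

Let $\cL$ be the set of all $\sigma\colon\mathbb{N}\times\mathbb{N}\to[0,1]$ with $\sum_{i=1}^{m-1}\sigma(i,m-i)=1$ for all $m\ge2$. For $\sigma\in\cL$, the random tree $T_{n,\sigma}$ takes the value $t\in\cT_n$ with probability
\begin{equation}\label{eq:product}
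P_\sigma(t)=\prod_{v\text{ inner node of }t}\sigma(|v_\ell|,|v_r|).
\end{equation}
In $T_{n,\sigma}$, let $F_{n,\sigma}$ be the number of distinct fringe subtrees, $X_{n,m}$ the number of nodes of size $m$, and $Y_{n,k}=\sum_{m>k}X_{n,m}$. For $m\ge2$, let $S_m$ be the value of $s$ at the root of $T_{m,\sigma}$. Thus $1\le S_m\le m/2$ and
\[
\Prob(S_m\ge x)=\sum_{x\le i\le m-x}\sigma(i,m-i)\qquad(x>0).
\]
This formula translates the definitions below into those of \cite{SLW}. The quantity to be estimated for each class of sources is the truncated mean
\[
w_m(a)=\E(\min\{S_m,a\}).
\]
We first recall the standard branching property.

\begin{lemma}\label{lem:branching}
We have $X_{n,m}\le n/m$. Given $X_{n,m}$, the fringe subtrees of size $m$ in $T_{n,\sigma}$, listed from left to right, are independent copies of $T_{m,\sigma}$.
\end{lemma}

\begin{proof}
Subtrees rooted at different nodes of size $m$ are disjoint, which gives the first claim. Now fix their positions and the rest of the tree. The subtrees $t_1,\dots,t_x$ in these positions range freely over $\cT_m$, and \eqref{eq:product} is a constant times $P_\sigma(t_1)\cdots P_\sigma(t_x)$.
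\end{proof}

Taking expectations in \eqref{eq:identity} gives one inequality in each direction.

\begin{lemma}\label{lem:mean}
Let $\sigma\in\cL$, and let $1\le k<n$ be integers. Then
\begin{align}
\sum_{m=k+1}^n\E(X_{n,m})\,w_m(a)&\le n\qquad\text{for all real $a$ with }1\le a\le k/2,\label{eq:up}\\
\sum_{m=k+1}^n\E(X_{n,m})\,w_m(k)&\ge n-k.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:branching}, each left side is the expectation of $\sum_{|v|>k}\min\{s(v),a\}$, with $a=k$ in \eqref{eq:low}. If $a\le k/2$, then $|v|>k$ implies $|v|-a>a$, so this sum is part of the sum in \eqref{eq:identity}. If $a=k$, it dominates the sum in \eqref{eq:identity} term by term.
\end{proof}

The cut-point argument now takes the following form.

\begin{lemma}\label{lem:cut}
Let $\sigma\in\cL$, $k=\lceil\log_4 n\rceil$ and $1\le a\le k/2$. If $w_m(a)\ge\mu>0$ for all $k<m\le n$, then, with an absolute implied constant,
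\[
\E(F_{n,\sigma})\le\frac n\mu+\cO\Big(\frac{n}{(\log n)^{3/2}}\Big).
\]
\end{lemma}

\begin{proof}
At most $Y_{n,k}$ of the distinct fringe subtrees have size above $k$, and $\E(Y_{n,k})\le n/\mu$ by \eqref{eq:up}. The others are among the $\cO(4^k/k^{3/2})$ trees of size at most $k$.
\end{proof}

\section{Upper Bounds}

Throughout this section, $k=\lceil\log_4 n\rceil$ and $k<m\le n$. Each proof chooses $a$ and $\mu$ in Lemma~\ref{lem:cut}.

\subsection{Upper-bounded sources}

\begin{defi}[upper-bounded and weakly-upper-bounded sources]\label{def:up}
Let $\psi\colon\mathbb{R}\to(0,1]$ be decreasing. A source $\sigma\in\cL$ belongs to $\cL_{\mathrm{up}}(\psi)$ if, for some integer $N_\sigma$, we have $\sigma(i,m-i)\le\psi(m)$ whenever $m\ge N_\sigma$ and $1\le i<m$. It belongs to $\cL_{\mathrm{wup}}(\psi)$ if $\Prob(S_m\le j)\le j\psi(m)$ for all large $m$ and all integers $1\le j\le m/2$.
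\end{defi}

Since $\cL_{\mathrm{up}}(\psi)\subseteq\cL_{\mathrm{wup}}(\min\{2\psi,1\})$, the next theorem covers both classes.

\begin{theorem}\label{thm:a}
Every $\sigma\in\cL_{\mathrm{wup}}(\psi)$ satisfies
\[
\E(F_{n,\sigma})\le 2n\psi(\log_4 n)+\cO\Big(\frac{n}{(\log n)^{3/2}}\Big).
\]
\end{theorem}

\begin{proof}
Take $a=1/\psi(k)\ge1$. From $1=\Prob(S_k\le\lfloor k/2\rfloor)\le k\psi(k)/2$ we get $a\le k/2$. For $0\le x\le a$ we have $\Prob(S_m\le x)\le\lfloor x\rfloor\psi(m)\le x/a$, so
\[
w_m(a)=\int_0^a\Prob(S_m>x)\,\mathrm{d}x\ge\frac a2\ge\frac1{2\psi(\log_4 n)}=:\mu.\qedhere
\]
\end{proof}

\subsection{Weakly-balanced sources}

\begin{defi}[$\phi$-weakly-balanced sources]
Let $\phi\colon\mathbb{N}\to(0,1]$ be decreasing and $\gamma\in(0,\frac12)$. A source $\sigma\in\cL$ belongs to $\cL_{\mathrm{wbal}}(\phi,\gamma)$ if $\Prob(S_m\ge\gamma m)\ge\phi(m)$ for all large $m$.
\end{defi}

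\begin{theorem}\label{thm:c}
Every $\sigma\in\cL_{\mathrm{wbal}}(\phi,\gamma)$ satisfies
\[
\E(F_{n,\sigma})\le\frac{n}{\gamma\phi(n)\log_4 n}+\cO\Big(\frac{n}{(\log n)^{3/2}}\Big).
\]
\end{theorem}

\begin{proof}
Take $a=\gamma k\le\gamma m$. Then
\[
w_m(a)\ge a\,\Prob(S_m\ge\gamma m)\ge a\,\phi(m)\ge\gamma\phi(n)\log_4 n=:\mu.\qedhere
\]
\end{proof}

\subsection{Strongly-balanced sources}

\begin{defi}[$\vartheta$-strongly-balanced sources]
Let $\vartheta\colon\mathbb{R}\to(0,1]$ be decreasing and $\gamma\in(0,\frac12)$. A source $\sigma\in\cL$ belongs to $\cL_{\mathrm{sbal}}(\vartheta,\gamma)$ if, for some constant $c_\sigma\ge1$, we have $\Prob(S_m\ge r)\ge\vartheta(r)$ for all large $m$ and all integers $c_\sigma\le r\le\lceil\gamma m\rceil$.
\end{defi}

\begin{theorem}\label{thm:d}
Every $\sigma\in\cL_{\mathrm{sbal}}(\vartheta,\gamma)$ satisfies
\[
\E(F_{n,\sigma})\le\frac{n}{\gamma\vartheta(\gamma\log_4 n)\log_4 n}\,(1+o(1)).
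\]
\end{theorem}

\begin{proof}
Take $a=\lfloor\gamma\log_4 n\rfloor$. Then $c_\sigma\le a\le\gamma k\le\gamma m$, so
\[
w_m(a)\ge a\,\Prob(S_m\ge a)\ge a\,\vartheta(a)\ge a\,\vartheta(\gamma\log_4 n)=:\mu.
\]
Here $a\sim\gamma\log_4 n$, and the error term in Lemma~\ref{lem:cut} is $o(n/\mu)$ because $\mu\le\log n$.
\end{proof}

\section{Lower Bounds}

Throughout this section, $\rho\in(0,1)$ is a constant and $\sigma\in\cL_{\mathrm{up}}(\rho)$, with $N_\sigma$ as in Definition~\ref{def:up}. Since $\sigma(1,1)=1$, we have $N_\sigma\ge3$. Put
\[
\lambda_\sigma=\frac{N_\sigma-1}{\log(1/\rho)}.
\]

\subsection{Upper-bounded sources}

\begin{theorem}\label{thm:b}
For $\rho\in(0,1)$, every $\sigma\in\cL_{\mathrm{up}}(\rho)$ satisfies
\[
\E(F_{n,\sigma})\ge\frac{n\log(1/\rho)}{(N_\sigma-1)\log n}\,(1-o(1)).
\]
\end{theorem}

Both this theorem and the next follow from a counterpart of Lemma~\ref{lem:cut}.

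\begin{lemma}\label{lem:unique}
Let $\sigma\in\cL_{\mathrm{up}}(\rho)$, fix $\lambda\ge\lambda_\sigma$, and let $k=\lceil\lambda\log n\rceil$, where $n\ge2$. Then
\begin{equation}\label{eq:unique}
\E(F_{n,\sigma})\ge\Big(1-\frac1{\rho k}\Big)\E(Y_{n,k}).
\end{equation}
If moreover $w_m(k)\le\mu=\mu(n)$ for all $k<m\le n$, then $\E(F_{n,\sigma})\ge(1-o(1))\,n/\mu$.
\end{lemma}

\begin{proof}
Let $m>k$ and $t\in\cT_m$. Then $t$ has at least $m/(N_\sigma-1)-1$ nodes of size at least $N_\sigma$. This is trivial for $m<N_\sigma$, and otherwise it follows from \eqref{eq:identity} with $a=N_\sigma-1$, where each term is at most $a$. Each of these nodes contributes a factor of at most $\rho$ to \eqref{eq:product}. As $m\ge\lambda_\sigma\log n$, we get
\[
P_\sigma(t)\le\rho^{\,m/(N_\sigma-1)-1}\le\frac1{\rho n}.
\]
Condition on $X_{n,m}$. By Lemma~\ref{lem:branching} there are at most $n/k$ fringe subtrees of size $m$, and any two of them are equal with probability $\sum_{t\in\cT_m}P_\sigma(t)^2\le1/(\rho n)$. By the union bound, each of them occurs only once in the whole tree with probability at least $1-1/(\rho k)$. Taking expectations and summing over $m>k$ gives \eqref{eq:unique}. The last claim follows because \eqref{eq:low} gives $\E(Y_{n,k})\ge(n-k)/\mu$.
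\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
Apply Lemma~\ref{lem:unique} with $\lambda=\lambda_\sigma$ and $\mu=k$.
\end{proof}

\begin{example}
Random binary search trees have $\sigma(i,m-i)=1/(m-1)$. Theorem~\ref{thm:a} applies with $\psi(x)=2/\max\{x-1,2\}$, and Theorem~\ref{thm:b} with $\rho=\frac12$ and $N_\sigma=3$. So $\E(F_{n,\sigma})$ lies between $(\frac12-o(1))\,n/\log n$ and $(8+o(1))\,n/\log n$, which recovers the order found in \cite{Dev98,FGM97}.
\end{example}

\subsection{Unbalanced sources}

\begin{defi}[$\xi$-unbalanced sources]
Let $\xi\colon\mathbb{R}\to(0,1]$ be decreasing and $\gamma\in(0,\frac12)$. A source $\sigma\in\cL$ belongs to $\cL_{\mathrm{unbal}}(\xi,\gamma)$ if, for some integer $c_\sigma\ge1$, we have $\Prob(S_m\ge r)\le\xi(r)$ for all large $m$ and all integers $c_\sigma\le r\le\lceil\gamma m\rceil$.
\end{defi}

\begin{theorem}\label{thm:e}
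Let $\rho\in(0,1)$ and $\sigma\in\cL_{\mathrm{up}}(\rho)\cap\cL_{\mathrm{unbal}}(\xi,\gamma)$. Suppose that, for some constant $c_\xi>0$,
\begin{equation}\label{eq:regular}
A_k:=\sum_{r=c_\sigma}^k\xi(r)\le c_\xi(k+1)\xi(k+1)\qquad\text{for all }k\ge c_\sigma.
\end{equation}
Then, for every constant $\lambda\ge\lambda_\sigma$,
\[
\E(F_{n,\sigma})\ge\frac{2\gamma n}{c_\xi\,\lambda\,\xi(\lambda\log n)\log n}\,(1-o(1)).
\]
\end{theorem}

The choice $\lambda=N_\sigma/\log(1/\rho)$ gives twice the bound of \cite[Theorem 4.10]{SLW}. That theorem assumes in addition that $\xi(x)\in\omega(1/x)$, that $1/c_\xi+\gamma\le1$, and that $\E(Y_{n,(\log n)^\ell})\in o(n/\log n)$ for some integer $\ell\ge2$. The choice $\lambda=\max\{\lambda_\sigma,1\}$ gives (e) as stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:e}]
Let $k=\lceil\lambda\log n\rceil$, $m>k$ and $j=\min\{k,\lceil\gamma m\rceil\}$. Since $2\gamma<1$ and $S_m\le m/2$, we have $2\gamma\min\{S_m,k\}\le\min\{S_m,j\}$. Hence
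\[
2\gamma\,w_m(k)\le w_m(j)=\sum_{r=1}^j\Prob(S_m\ge r)\le c_\sigma+A_k,
\]
and Lemma~\ref{lem:unique} yields
\[
\E(F_{n,\sigma})\ge\frac{2\gamma n}{c_\sigma+A_k}\,(1-o(1)).
\]
By \eqref{eq:regular}, $\xi(r)\ge\xi(c_\sigma)/(c_\xi r)$ for $r>c_\sigma$, so $A_k\to\infty$ and the summand $c_\sigma$ is negligible. Finally, \eqref{eq:regular} and the monotonicity of $\xi$ give $A_k\le c_\xi(\lambda\log n+2)\,\xi(\lambda\log n)$.
\end{proof}

This completes the proof of (a)--(e). The lemmas can also be applied directly to a given source.

\begin{example}\label{ex:beta}
The critical $\beta$-splitting model \cite{Ald96} is given by
\[
\sigma(i,m-i)=\frac1{2h_{m-1}}\Big(\frac1i+\frac1{m-i}\Big),\qquad h_j=\sum_{i=1}^j\frac1i.
\]
We show that $\E(F_{n,\sigma})\in\Theta(n\log\log n/\log n)$, in agreement with the high-probability result of \cite{BCM26}. For integers $1\le r\le m/2$ we have $\Prob(S_m\ge r)=D_r/h_{m-1}$, where $D_r=\sum_{i=r}^{m-r}1/i$.

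Let $m>k\ge3$ and $a=\lfloor k/3\rfloor$. Then $D_a\ge\sum_{i=a}^{2a}1/i\ge\frac12$ and $h_{m-1}\le D_a+2h_a$, so $w_m(a)\ge a/(1+4h_a)$. Lemma~\ref{lem:cut} now gives the upper bound. Moreover, \eqref{eq:up} gives a constant $C$ with
\begin{equation}\label{eq:beta}
\E(Y_{n,k})\le\frac{Cn\ln k}{k}\qquad\text{for all $n$ and all }k\ge3.
\end{equation}

For the lower bound, the estimates $D_r\le1+\ln(m/r)$, $h_{m-1}\ge\ln m$ and $k!\ge(k/e)^k$ show that, for $j\ge0$ and $2^jk<m\le2^{j+1}k$,
\[
w_m(k)=\sum_{r=1}^k\Prob(S_m\ge r)\le\frac{k(2+\ln(m/k))}{\ln m}\le\frac{k(j+3)}{\ln(2^jk)}.
\]
By \eqref{eq:beta} with $2^jk$ in place of $k$, these $m$ contribute at most $Cn(j+3)2^{-j}$ to the sum in \eqref{eq:low}. Fix a constant $J$ such that all $j\ge J$ together contribute at most $n/2$. The remaining terms give
\[
\frac n2-k\le\frac{k(J+2)}{\ln k}\,\E(Y_{n,k}).
\]
Finally, $\sigma(i,m-i)\le m/(2(m-1)h_{m-1})\le\frac12$ for $m\ge3$. So \eqref{eq:unique} applies with $k=\lceil2\log n\rceil$ and yields the lower bound.
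\end{example}

\section{Conclusion and Open Problems}

The five bounds of \cite{SLW} all reduce to estimates of one quantity, the mean of $S_m$ truncated at a level in $\cO(\log n)$. The argument does not determine the exact leading constant for a given source, in part because the cut-points in Lemmas~\ref{lem:cut} and~\ref{lem:unique} differ. It would be interesting to know for which sources the exact identity \eqref{eq:identity} can be used to find that constant. One may also ask for a substitute for \eqref{eq:identity} suited to the depth-centric sources of \cite{ZYK14}, since our proof relies on the size of a node being the sum of the sizes of its children.

\end{document}
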